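# Network density and discovery via actions in bandit environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study forward-looking agents on a strongly connected network who face the same multi-armed bandit and see their neighbours' actions but not their payoffs. The prior is common, the arms are independent and never tie, and payoffs have finite variance and come from an exponential family that is unbounded above. Call an arm worth trying if its Gittins index exceeds the lowest possible mean of each other arm. On large networks of bounded degree, in every Nash equilibrium and at every discount factor in $(0,1)$, society settles with probability tending to one on an arm at least as good as every arm worth trying. For normal, Poisson and exponential payoffs this extends to $n$ agents of degree $(\log n)^{o(1)}$, and on directed networks no fixed power of $\log n$ works for all bandits. For one three-armed bandit the threshold has order exactly $\log n$. Every equilibrium succeeds when the degree is below a small multiple of $\log n$. On the hypercube, on a ring of cliques of size $\log n$ and on the complete network, every equilibrium leaves the best arm untried with probability close to one.

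## 1 Introduction

A farmer who has a poor harvest with the usual seed may try another, and after a second poor harvest she may try one that nobody else would risk. If both harvests were merely bad luck, she has been misled. Yet this may be the only way her region ever finds out that the third seed is the best. Had she seen many neighbours stay with the usual seed, she would have recognised her bad luck and gone back to it. Observation spreads discoveries, but it also corrects the errors that produce them.

I ask how much observation a society of rational agents can have and still find the best action. As in Narayanan (2022), payoffs are private, actions are observed and choices are reversible. I allow many arms, noisy payoffs and an arbitrary network. Throughout, the prior is common, the arms are independent and never tie, and payoffs have finite variance and come from an exponential family that is unbounded above.

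The first result is that large, sparse, strongly connected societies do at least as well in the long run as every arm worth trying, with high probability. This holds in every Nash equilibrium, and it needs neither patience nor optimism. The prior may be continuous, and the best arm may look far worse ex ante than the arm it must replace. It suffices that the network contain many small, disjoint neighbourhoods. Some of them are misled into trying the better arm, and some of those trials go so well that the agent cannot accept a consensus against it.

The second result is that more observation can reverse this conclusion, again in every equilibrium. I give a three-armed bandit for which all large connected networks of degree at most a small multiple of $\log n$ succeed. A broad class of networks with degree at least $\log n$ fail, including the complete network. Adding links can therefore take the probability of finding the best arm from nearly one to nearly zero.

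Finally, for normal, Poisson and exponential payoffs, degree $(\log n)^{o(1)}$ guarantees success for every bandit. This cannot be improved to any fixed power of $\log n$: with enough arms, there are directed networks of that degree that have a failing equilibrium.

**Background and related literature**: A lone agent follows the index rule of Gittins (1979) and may settle on an inferior arm (Rothschild, 1974). Games with private payoffs and a single two-state risky arm are studied by Rosenberg et al. (2007), Heidhues et al. (2015), Narayanan (2022) and Renault et al. (2025). Aoyagi (1998), Rosenberg et al. (2009) and Brânzei and Peres (2019) prove that players who watch each other eventually agree. Lemmas 1 and 2 adapt their ideas. Camargo (2014) studies convergence to the best arm in a continuum of randomly matched players.

Bala and Goyal (1998) obtain complete learning on networks from locally independent agents with suitably optimistic priors. Their agents are myopic, see payoffs and draw no inferences from choices. Mossel et al. (2015) prove learning in every equilibrium on egalitarian networks, with two states and exogenous signals. From both papers I borrow the conditional independence of distant neighbourhoods. That one extreme signal can overturn a herd is the idea of Smith and Sørensen (2000). Here that signal exists only if somebody chooses to produce it.

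Zollman (2007) found in simulations of myopic agents that sparse networks can be more reliable. The closest equilibrium result is that of Board and Meyer-ter-Vehn (2024), who obtain density thresholds for learning on large random networks, where degrees of order $\log n$ also appear. They have one risky arm whose conclusive successes are seen by neighbours, and their mechanism is free-riding. The mechanism here is the disappearance of mistaken beliefs, and it operates however impatient the agents are.

## 2 Model

There is a finite or countable set of agents, of size $n$ when finite. In each period $t=1,2,\dots$ each agent plays one of $K\ge2$ arms. She maximises the expectation of $(1-\delta)\sum_t\delta^{t-1}X_t$, where $X_t$ is her payoff and $\delta\in(0,1)$.

Let $\nu$ be a measure on $\mathbb R$ whose support is unbounded above, and suppose that
$$J=\Big\{z:\int e^{zy}\,d\nu(y)<\infty\Big\}$$
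is nonempty and open. A *draw of type* $z\in J$ has density $e^{zy-\psi(z)}$ with respect to $\nu$. Write $G_z(x)$ for the probability that it exceeds $x$, which is increasing in $z$. Fix some $z_0\in J$ and put
$$H(x)=x-\log G_{z_0}(x).$$
Then $H(x)$ is $O(x)$ for exponential or geometric draws, $O(x\log x)$ for Poisson draws and $O(x^2)$ for normal draws.

Arm $a$ has a type $\theta_a\in J$, common to all agents. It pays $\alpha_a+\beta_aY$, where $\beta_a>0$ and $Y$ is a fresh draw of type $\theta_a$. Its mean $m_a$ is thus continuous and strictly increasing in $\theta_a$. Under the common prior the types are independent, each arm's payoff has finite variance, and $P(m_a=m_b)=0$ for $a\neq b$. An arm of known type serves as a safe action. I call these data, including $\delta$, a *bandit*.

Agent $i$ sees her own payoffs and the past actions of a finite set $N(i)$ of agents, which includes herself. Observation need not be mutual. Let $\operatorname{dist}(i,j)$ be the least number of observation links from $i$ to $j$, and let $B_T(i)=\{j:\operatorname{dist}(i,j)\le T\}$. The network is *connected* if all distances are finite. It has *degree at most $d$* if every agent observes at most $d$ agents and is observed by at most $d$.

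Each agent has a private random seed, and a table of draws for each arm that she reads in order as she plays it. Given $\theta$, all seeds and entries are independent, and the law of the seeds does not depend on $\theta$. Write $P_\theta$ for this conditional law. A strategy is a measurable function of the seed and past observations. *Equilibrium* means Nash equilibrium.

The letter $C$ denotes positive constants that may change from line to line. They never depend on the network or the equilibrium. If an event $A$ is determined by the seeds and $s$ given table entries, then for $\theta,\theta'$ in a fixed compact subset of $J^K$,
$$P_\theta(A)\ge e^{-Cs}P_{\theta'}(A)^C.\tag{1}$$
To see this, take $r>1$ so close to $1$ that $\theta+r(\theta'-\theta)$ stays in a compact subset of $J^K$. The likelihood ratio of the $s$ entries then has $r$-th moment at most $e^{Cs}$ under $P_\theta$, and Hölder's inequality gives (1).

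**Definition 1.** Arm $b$ is *worth trying* if there are a number $\lambda$ and a stopping time $\tau\in\{1,2,\dots,\infty\}$ of its draws such that
$$E[(1-\delta^\tau)(m_b-\lambda)]>0\qquad\text{and}\qquad P(m_a<\lambda)>0\ \text{ for all }a\ne b.$$
Society *succeeds* if there is an arm $a^*$ that every agent plays in all but finitely many periods, and $m_{a^*}\ge m_b$ for every $b$ worth trying.

Thus $b$ is worth trying when its initial Gittins index exceeds the lowest possible mean of each other arm. With normal payoffs and nondegenerate normal priors every arm qualifies, and success means that everyone settles on the best arm.

## 3 Equilibrium exploration

### 3.1 Existence and agreement

I begin with existence, by a compactness argument in the manner of Milgrom and Weber (1985).

**Proposition 1.** *Every network has an equilibrium. If the agents form a group and $N(x)=\{x,xg_1,\dots,xg_d\}$, there is one in which all agents use the same strategy.*

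*Proof.* Represent a strategy by its plan. For each sequence of $t$ own actions and $t-1$ observed action profiles, the plan gives the probability of taking those actions, as a function of the first $t-1$ draws. Plans are the families of nonnegative functions in $L^\infty(\nu^{t-1})$ whose sum over the last action is the function for the preceding period, or $1$ when $t=1$. They form a convex set that is compact and metrisable in the product of the weak* topologies.

Given $\theta$, the probability of an assignment of actions to the pairs $(j,u)$ with $u+\operatorname{dist}(i,j)\le t$ is a finite product over agents. Each factor is an integral of one agent's plan, and is affine and continuous in it. By dominated convergence, $i$'s payoff is jointly continuous, and it is affine in her own plan. Apply the Kakutani–Fan–Glicksberg theorem to the best-reply correspondence. In the group case, apply it to the best replies against a common plan. ∎

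Fix an equilibrium and an agent. Let $\mathcal F_t$ be her information at the start of period $t$, including her seed. Let $a_t$ be her action, $\hat m_t=E[m\mid\mathcal F_t]$ her vector of posterior means, and $U_t$ her expected continuation payoff. Put $g_t=U_t-\hat m_t^{a_t}$.

She can always switch to a single-agent policy $\pi$, with value $v_\pi(\theta)$ in state $\theta$. Hence, almost surely,
$$U_t\ge E[v_\pi(\theta)\mid\mathcal F_t].\tag{2}$$
In particular $U_t\ge\max_a\hat m_t^a$, and so $g_t\ge0$.

**Lemma 1.** $\sum_tE[g_t^2]\le C$.

*Proof.* Let $D_t=(1-\delta)\sum_{k\ge0}\delta^kE[\,|\hat m_{t+k}-\hat m_t|\mid\mathcal F_t]$. Then
$$U_t\le(1-\delta)\hat m_t^{a_t}+\delta\max_a\hat m_t^a+D_t\le(1-\delta)\hat m_t^{a_t}+\delta U_t+D_t,$$
so $g_t\le D_t/(1-\delta)$. Martingale increments are orthogonal, which gives $\sum_tE|\hat m_{t+k}-\hat m_t|^2\le kE|m|^2$. Jensen's inequality finishes the proof. ∎

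**Lemma 2.** *On a connected network there is almost surely an arm $a^*$ that every agent plays in all but finitely many periods. In the limit each agent knows $a^*$ and $\theta_{a^*}$, and $a^*$ maximises her posterior mean.*

*Proof.* Fix an agent and arms $a\ne b$. Choose $y$ with $\nu((-\infty,y])>0$. Consider the policy that plays $b$ once, keeps it forever if the draw exceeds $y$, and otherwise plays $a$ forever. Its value is $m_a+(m_b-m_a)w(\theta_b)$, where $w(z)=1-\delta+\delta G_z(y)$ is positive and strictly increasing.

Suppose she plays $a$ infinitely often. Then she learns $\theta_a$ by the law of large numbers. By Lemma 1, $g_t\to0$ almost surely. Taking limits in (2) along the periods with $a_t=a$ gives
$$(\hat m_\infty^b-m_a)\,E[w(\theta_b)\mid\mathcal F_\infty]+\operatorname{Cov}(m_b,w(\theta_b)\mid\mathcal F_\infty)\le0.$$
The covariance is nonnegative, and it vanishes only if she knows $\theta_b$. Since ties have probability zero, $\hat m_\infty^b<m_a$. Each agent $i$ therefore settles on the unique maximiser $a_i^*$ of her limiting posterior mean.

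If $i$ observes $j$, she knows $a_j^*$ in the limit. So $E[m_{a_i^*}]\ge E[m_{a_j^*}]$, strictly unless $a_i^*=a_j^*$ almost surely. Every link lies on a cycle, so none of these inequalities is strict. ∎

### 3.2 Discovery on sparse networks

The next question is which arm the agents agree on.

**Theorem 1.** *For every bandit and $\varepsilon>0$ there are $T$ and $C$ with the following property. Suppose that, for some $s\ge1$, a connected network contains at least $\exp(CH(Cs))$ pairwise disjoint sets $B_T(i)$, each with at most $s$ members. Then in every equilibrium society succeeds with probability at least $1-\varepsilon$.*

The proof has two steps. The first shows that free-riding cannot keep a whole neighbourhood away from an arm worth trying.

**Lemma 3.** *If $b$ is worth trying, there are $T$ and $\rho>0$, depending only on the bandit, such that the following holds for every agent $i$. With probability at least $\rho$, some agent $j$ plays $b$ in a period $t$ with $t+\operatorname{dist}(i,j)\le T$.*

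*Proof.* Call this event $A$. Take $\lambda$ and $\tau$ from Definition 1, and put
$$u(\theta_b)=E[1-\delta^\tau\mid\theta_b],\qquad\Delta=E[u(\theta_b)(m_b-\lambda)]>0.$$
By independence there is $\eta>0$ such that $p=P(m_a\le\lambda-\eta\text{ for all }a\ne b)>0$. For agent $i$, let $O_t=\{a_t\ne b,\ \hat m_t^{a_t}\le\lambda\}$.

In mean square, $\hat m_t^{a_t}$ predicts $m_{a_t}$ at least as well as the average of her past payoffs from arm $a_t$, taken as $0$ if there are none. The average of the first $k$ payoffs from a table has mean squared error at most $C/(k+1)$. Each pair of an arm and a number $k$ occurs in at most one period. Hence $\sum_{t\le T}E(\hat m_t^{a_t}-m_{a_t})^2\le C\log(T+1)$, and Chebyshev's inequality gives
$$\sum_{t\le T}P(O_t)\ge T(p-P(A))-C\log(T+1).\tag{3}$$

Apply (2) to the policies that play $b$ until $\tau$ and then a fixed arm forever. This gives
$$E[g_t]\ge E[\mathbf 1_{O_t}\,u(\theta_b)(m_b-m_{a_t})].$$
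Now run the same strategies again, replacing $\theta_b$ and all tables of arm $b$ by an independent copy and keeping everything else. Mark this run with primes. Off $A$, induction on $t$ shows that agent $j$ has the same history at the start of period $t$ in both runs whenever $t+\operatorname{dist}(i,j)\le T$. By Cauchy–Schwarz, replacing $(O_t,a_t)$ by $(O_t',a_t')$ changes the last expectation by at most $C\sqrt{P(A)}$ for $t\le T$.

The second run and the other arms' types are jointly independent of the original $\theta_b$. Also $E[\mathbf 1_{O_t'}m_{a_t'}]=E[\mathbf 1_{O_t}\hat m_t^{a_t}]\le\lambda P(O_t)$. Therefore
$$E[g_t]\ge\Delta P(O_t)-C\sqrt{P(A)}.$$
Lemma 1 gives $\sum_{t\le T}E[g_t]\le C\sqrt T$. Combining this with (3) and dividing by $T$,
$$\Delta p\le\Delta P(A)+C\sqrt{P(A)}+C/\sqrt T.$$
For large $T$ this bounds $P(A)$ away from zero. ∎

The second step shows that many separate trials of a better arm rule out a wrong consensus. A *trial of $b$* is an event, known to some agent at the start of some period, on which she plays $b$ for the first time in that period. Trials are *separate* if they are determined by the seeds and tables of pairwise disjoint sets of agents, each set containing the agent who makes the trial.

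**Lemma 4.** *Fix arms $a\ne b$, a Borel set $Z\subset J$ and types $z<z+\eta$ in $J$, such that $m_b>m_a$ whenever $\theta_a\in Z$ and $\theta_b\ge z$. Let $S$ be a Borel subset of $\{\theta_a\in Z,\ \theta_b\ge z+\eta\}$. Suppose the network is connected and $P(a^*=a,\ \theta\in S)\ge\varepsilon>0$.*

*Let $A_1,\dots,A_M$ be separate trials of $b$. Suppose there are numbers $h_l\ge h>0$ and $\Lambda\ge1$ such that, for almost all $\theta$,*
$$P_\theta(A_l)\ge h_l\ \text{ if }\theta\in S,\qquad P_\theta(A_l)\le\Lambda h_l\ \text{ if }\theta_a\in Z.$$
*Then $M\le h^{-2}\exp\big(CH(C+C\log\Lambda)\big)$, where $C$ depends only on the bandit, $z$, $\eta$ and $\varepsilon$.*

*Proof.* Let $E_l$ be the event that $A_l$ occurs and the resulting draw exceeds $x$. That entry cannot affect play before it is read, so $P_\theta(E_l)=P_\theta(A_l)G_{\theta_b}(x)$. Put
$$W=(m_b-m_a)\,\mathbf 1\{a^*=a,\ \theta_a\in Z\}.$$
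By Lemma 2, the agent who makes trial $l$ knows in the limit whether $E_l\cap\{a^*=a,\ \theta_a\in Z\}$ occurred, and on that event she ranks $a$ first. Hence
$$E[W\mathbf 1_{E_l}]\le0.\tag{4}$$

On $\{a^*=a,\ \theta\in S\}$ we have $W\ge\eta':=m_b(z+\eta)-m_b(z)>0$. Moreover, $W$ is negative only if $\theta_a\in Z$ and $\theta_b<z$. Thus
$$E[W\,P_\theta(E_l)]\ge h_l\big(\varepsilon\eta'G_{z+\eta}(x)-\Lambda\,E|m_b-m_a|\,G_z(x)\big).$$
The form of the densities gives $G_{z+\eta}(x)\ge e^{\eta x+\psi(z)-\psi(z+\eta)}G_z(x)$. So for $x=C+C\log\Lambda$ with $C$ large,
$$E[W\,P_\theta(E_l)]\ge hG_z(x).\tag{5}$$

Given $\theta$, the variables $P_\theta(E_l)-\mathbf 1_{E_l}$ are independent, centred and bounded by $1$. Their sum has second moment at most $M$. Subtract (4) from (5), sum over $l$ and apply Cauchy–Schwarz:
$$MhG_z(x)\le\sqrt{M\,E[(m_b-m_a)^2]}.$$
Finally, (1) gives $G_z(x)\ge e^{-C}G_{z_0}(x)^C$. ∎

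*Proof of Theorem 1.* Let $b$ be worth trying and $a\ne b$. Every state with $m_b>m_a$ has a compact neighbourhood $S$ of the kind allowed in Lemma 4, for suitable $Z$, $z$ and $\eta$. Countably many of these cover $\{m_b>m_a\}$. So we can choose finitely many triples $(a,b,S)$, say $k$, that provide such covers for all pairs outside a set of prior probability $\varepsilon/2$. This choice depends only on the bandit and $\varepsilon$. If society fails with probability above $\varepsilon$, one of the triples satisfies
$$P(a^*=a,\ \theta\in S)\ge\varepsilon/(2k).$$

Take $T$ and $\rho$ from Lemma 3, valid for all arms worth trying. Fix a compact set of states that contains the chosen sets $S$ and has prior probability at least $1-\rho/2$.

Consider one of the $M$ disjoint sets $B_T(i)$. At some $\theta'$ in the compact set, the event of Lemma 3 has probability at least $\rho/2$. That event is a union of at most $sT$ trials of the form "$j$ first plays $b$ in period $t$". One of them has $P_{\theta'}$-probability at least $\rho/(2sT)$. It is determined by the seeds and at most $sKT$ entries of agents in $B_T(i)$. By (1), it has probability at least $e^{-Cs}$ throughout $S$.

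These $M$ trials are separate. Apply Lemma 4 with $h_l=h=e^{-Cs}$ and $\Lambda=1/h$. Since $H$ is increasing and $H(x)\ge x$, we get $M<\exp(CH(Cs))$ for a suitable $C$. This contradicts the hypothesis. ∎

The theorem places no restriction on the rest of the network beyond connectedness, so a sufficiently large sparse periphery is enough. It also yields conditions on the degree.

**Corollary 1.** *Fix a bandit. On an infinite connected network of bounded degree, society succeeds almost surely in every equilibrium. Along a sequence of connected networks with $n\to\infty$, the probability of success tends to one, uniformly over equilibria, in each of these cases:*

1. *the degree is bounded;*
2. *$H(x)=O(x^2)$ and the degree is $(\log n)^{o(1)}$;*
3. *$H(x)=O(x)$, observation is mutual, and $\max_i|B_T(i)|=o(\log n)$ for each fixed $T$.*

*Proof.* With degree at most $d$, each $B_T(i)$ has at most $s=d^T$ members and meets $B_T(j)$ for at most $s^2$ agents $j$. In case 3 the same holds with $s=\max_i|B_T(i)|$. A greedy selection gives at least $n/s^2$ disjoint sets, and infinitely many in an infinite network. In each of the three cases $H(Cs)=o(\log n)$. ∎

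### 3.3 Failure on denser networks

I now show that a sparsity condition is needed, and that the orders in cases 2 and 3 cannot be improved.

**Example 1 (the ladder).** Fix $\nu$, $\delta$, $\varepsilon>0$ and $K\ge3$, and put $\Gamma=8/(1-\delta)$. Each arm is either *sound* or *defective*. Write $c_a=-m_a$ for its cost.

- A sound arm $a<K$ costs $\Gamma^a$, and a sound arm $K$ costs $0$.
- A defective arm $a$ costs $L+a$. This has probability $p_a=\Gamma^a/(L+a)$.

Take $L\ge\Gamma^{K+1}$ so large that $p_1+p_K<\varepsilon$. Then $\Gamma^a\le E[c_a]\le2\Gamma^a$. Every arm is worth trying, with $\lambda=-L$ and $\tau=\infty$. Arm $K$ is very likely the best, but its risk makes it the worst in expectation.

Let $q$ be the smallest prior probability of the $2^K$ states, and put $\xi=e^{-12}(q/L)^2$. Choose a defective type and a higher sound type that a cutoff test on one draw distinguishes with both error probabilities at most $\xi$. This is possible because $G_z(x)\to1$ as $z\uparrow\sup J$, for each fixed $x$. When $\sup J$ is infinite this follows from the unbounded support, and otherwise from $\psi(z)\to\infty$. Then choose $\alpha_a$ and $\beta_a$ to give the stated costs.

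Costs are nonnegative, so (2) implies
$$(1-\delta)E[c_{a_t}\mid\mathcal F_t]\le\min_aE[c_a\mid\mathcal F_t].\tag{6}$$

**Lemma 5.** *In every equilibrium of the ladder:*

1. *Nobody plays arm $a$ before period $a$.*
2. *In periods $t\le K$, an agent plays an arm only if she believes it defective with probability at most $1/2$.*
3. *In periods $t<K$, read an agent's action as the guess that arm 1 is sound if she plays it and defective otherwise. This guess errs with at most $L$ times the probability of the best guess based on her information.*

*Proof.* Suppose that nobody has played arms $t,\dots,K$ before period $t$. Beliefs about them then equal the prior. For $a>t$ we have $(1-\delta)E[c_a]\ge8\Gamma^t>E[c_t]$, so part 1 follows from (6) by induction.

For $t\le K$, the right side of (6) is therefore at most $\Gamma^K$. Since $(1-\delta)L\ge8\Gamma^K$, part 2 follows.

Let $\pi$ be her belief that arm 1 is defective. If she plays it, her guess errs with conditional probability $\pi\le1/2$. If she plays one of the arms $2,\dots,K-1$, then (6) gives $8\Gamma\le\Gamma+\pi(L+1)$, so $\pi\ge1/L$. In both cases the conditional error probability is at most $L\min(\pi,1-\pi)$. ∎

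If everyone trusts arm 1 by period $K$, there seems to be no reason to try arm $K$. However, an agent might suspect that somebody out of her sight has tried it, and infer something from the absence of any reaction. The next lemma handles this, using an idea akin to the evident events of Monderer and Samet (1989).

Define the *quiet run* by following the equilibrium for $K-1$ periods and then making everyone play arm 1 forever, with the same seeds and tables. An agent's history in this run is her *quiet history*. Let $\Sigma$ be the event that arm 1 is sound.

**Lemma 6.** *For each agent $i$ and each $t\ge K$, let $Q_t^i$ be an event determined by her quiet history at the start of period $t$, with $Q_{t+1}^i\subset Q_t^i$. Put $Q_t=\bigcap_iQ_t^i$. Suppose that on $Q_t^i$, conditional on that quiet history:*

1. *the odds that arm 1 is defective are at most $1/(L+1)$;*
2. *given also $\Sigma$, the event $Q_t$ has probability at least $1/2$.*

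*Then, almost surely on $\Sigma\cap\bigcap_tQ_t$, nobody ever plays arm $K$.*

*Proof.* I show by induction that on $\Sigma\cap Q_t$ everyone plays arm 1 in periods $K,\dots,t$. Fix $i$ and $a\ne1$. Let $D$ be the event that $Q_t^i$ holds and her strategy prescribes $a$ at her quiet history in period $t$. Let $D'\subset D$ require also that all of $N(i)$ actually played arm 1 in periods $K,\dots,t-1$.

On $D'$ her actual and quiet histories coincide, so $D'\in\mathcal F_t$ and she plays $a$ there. By the induction hypothesis, $D\cap\Sigma\cap Q_t\subset D'$ up to a null set.

If $a<K$, then $c_a\ge\Gamma^2$ always. If $a=K$, then $c_a$ has mean at least $\Gamma^2$ and is independent of $D\cap\Sigma\cap Q_t$, because the quiet run never uses arm $K$. Either way, condition 2 gives
$$(1-\delta)E[c_a\mathbf 1_{D'}]\ge8\Gamma\,P(D\cap\Sigma\cap Q_t)\ge4\Gamma\,P(D\cap\Sigma).$$
Condition 1 gives $E[c_1\mathbf 1_{D'}]\le E[c_1\mathbf 1_D]\le(\Gamma+1)P(D\cap\Sigma)$. Integrating (6) over $D'$ now forces $P(D\cap\Sigma)=0$. ∎

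**Definition 2.** A network of $n$ agents is *$\kappa$-crowded* if each agent $i$ has a reference group $R(i)\subset N(i)$ such that $|R(i)|\ge\log n$, $\ |N(i)\setminus R(i)|\le\kappa|R(i)|$, and
$$|N(j)\cap R(i)|\le\kappa|R(i)|\quad\text{whenever }R(j)\ne R(i).$$

For any $\kappa>0$ and large $n$, the complete network and the hypercube are $\kappa$-crowded, with $R(i)=N(i)$. So is a ring of cliques of size at least $\log n$ with one link between adjacent cliques, where $R(i)$ is the clique of $i$.

**Theorem 2.** *For the ladder with three arms there are $\rho,\kappa>0$ such that:*

1. *On connected networks of degree at most $\rho\log n$, the probability that everyone settles on the best arm tends to one as $n\to\infty$, uniformly over networks and equilibria.*
2. *On every $\kappa$-crowded network with $n$ large, in every equilibrium, with probability at least $1-\varepsilon$ nobody ever plays the best arm.*

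*Proof.* Everyone plays arm 1 in period 1. So an agent's action in period 2, which is arm 1 or arm 2, depends only on her seed and first draw. By Lemma 5, it misidentifies either type of arm 1 with conditional probability at most $L\xi/q\le e^{-12}$. By (1), there is a constant $B$ such that both actions have probability at least $e^{-B}$ under both types.

*Part 1.* Suppose that $P(a^*=a,\ \theta=\theta^*)\ge\varepsilon'>0$, where $a$ is not best in state $\theta^*$. Let $b$ be the lowest-numbered arm that is better than $a$ there. I apply Lemma 4 with $S=\{\theta^*\}$, $Z=\{\theta_a^*\}$ and $z+\eta=\theta_b^*$ for a small $\eta$. If the degree is at most $d$, there are at least $n/d^2$ agents $j$ with disjoint sets $N(j)$.

If $b$ is 1 or 2, use the trials "$j$ plays $b$ in period $b$". They have probability at least $e^{-B}$ in every state, so $1/h$ and $\Lambda$ are bounded.

Suppose $b=3$. In each of periods 2 and 3, the probability that $j$ plays a given arm that is defective and that she has already sampled is at most $\xi$. Indeed, by part 2 of Lemma 5 this requires her best guess about that arm to be wrong. So when arms 1 and 2 are defective, she plays $1,2,3$ in order with probability at least $1-3\xi/q\ge1/2$.

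Let $A_j$ be the event that she does so and that her draw from arm 2 lies in a fixed bounded interval. Choose the interval so that this probability remains at least $1/4$. The event $A_j$ is determined by that draw and by the seeds and first arm-1 draws in $N(j)$. Its probability does not depend on $\theta_3$. It changes by a bounded factor with $\theta_2$, since the likelihood ratio is bounded on the interval. By (1), it is at least $e^{-Cd}$ in every state.

If $a=1$, then $Z$ fixes $\theta_1$, so we may take $h_j=P_{\theta^*}(A_j)$, $h=e^{-Cd}$ and $\Lambda$ bounded. If $a=2$, then arm 1 is defective in $\theta^*$ by the choice of $b$, so $1/h$ and $\Lambda$ are bounded.

In all cases Lemma 4 gives $n/d^2\le C'e^{Cd}$, where only $C'$ depends on $\varepsilon'$. This fails for large $n$ if $d\le(\log n)/(2C)$.

*Part 2.* Let $\ell_k$ be the likelihood ratio, defective against sound, of agent $k$'s action in period 2. Given $\Sigma$, these are independent, $|\log\ell_k|\le B$, and $E[\sqrt{\ell_k}\mid\Sigma]\le2e^{-6}\le e^{-5}$.

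Put $\kappa=1/(5+2B)$ and $r_i=|R(i)|$. Let $Q_t^i$ require both of the following:

- $\sum_{k\in R(i)}\log\ell_k\le-4r_i$;
- the likelihood ratio of $i$'s own arm-1 draws in the quiet run has not exceeded $e^{2r_i}$ so far.

On $Q_t^i$, the log-odds that arm 1 is defective, given her quiet history, are at most $2r_i-4r_i+(\kappa r_i+1)B$. For large $n$ this is at most $-r_i$, so condition 1 of Lemma 6 holds.

For condition 2, condition on $\Sigma$ and on a quiet history of $i$ in $Q_t^i$, and take $j\ne i$. If $R(j)=R(i)$, then $j$'s first requirement holds. Otherwise at most $\kappa r_j$ of its terms have been fixed. By Markov's inequality for $\prod_k\sqrt{\ell_k}$, it fails with probability at most
$$\exp\big(2r_j+\kappa r_jB/2-5(1-\kappa)r_j\big)\le e^{-2r_j}.$$

Given $\Sigma$ alone, $j$'s second requirement ever fails with probability at most $e^{-2r_j}$, by the maximal inequality for nonnegative martingales. Agent $i$ sees at most $j$'s action in period 2, which raises this bound by at most the factor $e^B$.

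Summing over $j$, some requirement fails with conditional probability at most $(1+e^B)/n$. Thus Lemma 6 applies for large $n$. The same estimates give $P(\bigcap_tQ_t\mid\Sigma)\ge1-2/n$. So with probability at least $1-p_1-p_3-2/n$, arm 3 is best and is never played. ∎

A ring of cliques of size about $\log n$ has $|B_T(i)|=O(\log n)$ for each $T$, so case 3 of Corollary 1 is sharp. Its diameter has order $n/\log n$, so a large diameter does not secure success.

With a longer ladder, reassurance about arm 1 has more time to accumulate, and a smaller degree suffices for failure.

**Theorem 3.** *For every $\nu$, $\delta$, $\varepsilon>0$ and $\gamma>0$ there is a ladder with the following property. There are arbitrarily large connected directed networks of degree at most $(\log n)^\gamma$, each with an equilibrium in which, with probability at least $1-\varepsilon$, nobody ever plays the best arm.*

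The proof is in Appendix A.

### 3.4 Comparison to the single-agent setting

Consider the three-armed ladder when arms 1 and 3 are sound. The proof of Theorem 2 with $d=1$ shows that a lone agent tries arm 3 with positive probability. In a large sparse society, everyone adopts it with probability close to one. In a crowded society, the probability that anyone at all tries it is at most $2/n$. For large $n$, the whole crowded society is therefore less likely to try the best arm than one of its members would be alone.

## 4 Discussion

**Role of the assumptions**: Lemma 4 needs a single draw to be capable of carrying arbitrarily good news, so Bernoulli payoffs are not covered. Lemma 2 needs a common prior, so the heterogeneous priors of Narayanan (2022) are not covered either. Some restriction to arms worth trying is unavoidable: if a lone agent would play a safe arm forever, it is an equilibrium for everyone to do so.

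**Remaining gaps**: Theorem 2 does not cover every network of degree above $\log n$. Theorem 3 uses directed networks and symmetric equilibria. For normal payoffs, Theorem 1 covers mutual-observation networks whose neighbourhoods have size $o(\sqrt{\log n})$, and I do not know whether $o(\log n)$ suffices for all bandits.

**Welfare**: The results concern the arm that is eventually chosen. Discovery may rest on rare events and arrive late, so they do not rank networks by discounted payoffs.

## A Proof of Theorem 3

Take the ladder with $K\ge4$ arms, where $1/(K-3)<\gamma$.

**The network.** I follow Margulis (1982). Let $p$ be a large prime and $d=\lfloor(\log p)^{1/(K-3)}\rfloor$. It is classical that
$$U=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group. Hence so do $g_k=U^kVU^{-k}$ for $k=1,\dots,d$, and these have entries of size $O(d^2)$.

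Let the agents be the elements of the group that the $g_k$ generate modulo $p$, and let $x$ observe each $xg_k$. This network is connected. Since $g_1$ has order $p$, we have $p\le n\le p^3$. For large $p$ the degree $d+1$ is at most $(\log n)^\gamma$, and
$$d^{K-3}\le\log n,\qquad d^{K-2}/\log n\to\infty.$$

A nonempty reduced word of length at most $5K$ in the $g_k$ is a non-identity integer matrix whose entries are bounded by a power of $\log p$. It is therefore not the identity modulo $p$. So, ignoring directions and self-observation, the network has no cycle of length at most $5K$. Fix a symmetric equilibrium, which exists by Proposition 1.

**Beliefs in period $K$.** Accuracy compounds along a tree, as in Kanoria and Tamuz (2013). Let $e_t$ be the error probability of an agent's best guess about arm 1 at the start of period $t$. Then $e_2\le\xi$.

For $2\le t<K$, the period-$t$ actions of the $d$ other agents she observes are independent given $\theta$. By Lemma 5, each errs with conditional probability at most $Le_t/q$. She could follow their majority, and $e_t\le\xi\le(q/4L)^2$, so
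$$e_{t+1}\le(4Le_t/q)^{d/2}\le e_t^{d/4}.$$
Hence $e_K\le\xi^{(d/4)^{K-2}}$, which is eventually smaller than any fixed power of $1/n$.

Her belief $\pi_t$ in the quiet run that arm 1 is defective is a martingale. By the maximal inequality,
$$P\Big(\Sigma,\ \sup_{t\ge K}\pi_t>\tfrac1{L+2}\Big)\le P(\Sigma,\ \pi_K>\tfrac12)+(L+2)E[\pi_K\mathbf 1\{\pi_K\le\tfrac12\}]\le(L+2)e_K.\tag{7}$$

**Rare records.** Call an agent's first $K-1$ actions her *record*. By symmetry, all records have the same distribution. First-period actions are constant, so a record is determined by agents within distance $K-3$, and hence by seeds and $O(\log n)$ entries. By (1), there is $C_1\ge1$ such that, for $r\ge1$, a record with probability at least $n^{-r}$ has probability at least $n^{-C_1r}$ in every state.

Put $r_0=1$ and $r_{k+1}=C_1r_k+3$. There are at most $K^K$ possible records. So for some $k\le K^K$, none has probability in $[n^{-r_{k+1}},n^{-r_k})$. Write $r=r_{k+1}$, which is bounded independently of $n$. Call a record *rare* if its probability is below $n^{-r}$. Every other record has probability at least $n^{3-r}$ in every state.

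Let $Q_t^j$ be the event that nobody in $N(j)$ has a rare record and that $j$'s beliefs $\pi_K,\dots,\pi_t$ are at most $1/(L+2)$. Condition 1 of Lemma 6 holds by construction. Let $F_j$ be the event that $Q_t^j$ fails for some $t$. By (7), in each state where arm 1 is sound,
$$P_\theta(F_j)\le\frac{(d+1)K^Kn^{-r}+(L+2)e_K}{q}\le Cdn^{-r}.\tag{8}$$

**Beliefs about other agents.** Fix such a state and two agents $i\ne j$. If $B_K(i)$ and $B_K(j)$ are disjoint, then $F_j$ is independent of $i$'s quiet history.

Otherwise their union spans a tree, ignoring directions. Remove the first link on the path from $i$ to $j$. The two sides have independent seeds and tables. In the quiet run, all that crosses this link is the record $w$ of its observed endpoint, who belongs to $N(i)$. So the quiet histories of $i$ and $j$ are independent given $w$, and $i$ knows $w$. On $Q_t^i$ this record is not rare, and therefore
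$$P_\theta(F_j\mid i\text{'s quiet history})=P_\theta(F_j\mid w)\le\frac{P_\theta(F_j)}{P_\theta(w)}\le Cdn^{-3}.$$

Summing over $j$ and averaging over these states verifies condition 2 of Lemma 6 for large $n$. By (8), $P(\bigcap_tQ_t\mid\Sigma)\to1$. So with probability at least $1-p_1-p_K-o(1)$, which exceeds $1-\varepsilon$ for large $n$, arm $K$ is best and is never played. ∎
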